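# Memoryless Algorithmic Collusion: How Slow Is the Fall?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhao proved that the Nash state is the only stochastically stable state of memoryless Q-learning in Bertrand-style games. Their theorem gives no rate. We prove a quantitative version that bounds both the convergence time and the stationary probability of collusion. In every game of their class, the logarithm of the convergence time is at most nearly linear in the horizon $1/(1-\delta)$. For small learning rates in regular games, which include all Prisoner's Dilemmas and generic Bertrand markets, it is $O(\log^2\frac1{1-\delta})$. A three-action game attains this order. An exact equality between two payoffs can raise the time from quasi-polynomial to at least stretched exponential.

## 1 Introduction

Firms increasingly leave prices and bids to learning algorithms, and simulations show that such algorithms can settle at supra-competitive outcomes (Calvano et al. 2020), even without memory (Banchio and Skrzypacz 2022). Xu and Zhao (2024) prove that memoryless collusion does not last. In Bertrand-style games, the stationary distribution of two $\varepsilon$-greedy Q-learners concentrates on a single Nash state as $\varepsilon\to0$.

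Their theorem holds the discount factor $\delta$ and the learning rate $\alpha$ fixed. It does not say how small $\varepsilon$ must be, or how long collusion survives. They study the second question by fitting a random walk to simulations. Let $T$ be the convergence time in units of $1/\varepsilon$. When the fitted drift is negative, their specification makes $\log T$ grow like $(1-\delta)^{-1.56}$.

This paper gives proved bounds for both questions. Write $\beta=1-\delta$. For fixed $\alpha$ and $\beta\to0$, the results on $\log T$ are as follows.

| Games | Upper bound for every game | Lower bound for some game |
|---|---|---|
| All Bertrand-style games | $O(\beta^{-1}\log\beta^{-1})$ | $\Omega(\beta^{-1/2})$ when $\alpha\le\frac12$ |
| Regular games, small $\alpha$ | $O(\alpha^{-1}\log^2\beta^{-1})$ | $\Omega(\alpha^{-1}\log^2\beta^{-1})$ |

The upper bounds hold from every initialization and do not deteriorate with numerical precision. They give an explicit $O(\varepsilon)$ bound on the stationary mass outside the Nash state, so the selection result extends to joint limits in $\varepsilon$ and $\delta$. The second row is sharp in both parameters.

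The mechanism is that an undercutter builds a lead in her Q-values while her rival is slow to respond. The lead keeps her at the low action, and meanwhile the rival's Q-values fall together. In regular games this effect compounds, so a logarithmic number of price wars suffices. The lower bounds use an opposite effect: once neither player has a lead, the two soon return to the high action together.

**Related literature.** Stochastic stability is due to Foster and Young (1990). It was applied to Q-learning in the Prisoner's Dilemma by Waltman and Kaymak (2007) and Dolgopolov (2024). Xu and Zhao (2024), the closest work, treat Bertrand-style games and announce an extension to Cournot and smooth Bertrand competition. Liu, Xu and Zhao (2026) and Meylahn and Schäfer (2026) study long-run cooperation with memory. The importance of time scales is stressed by den Boer, Meylahn and Schinkel (2022). We know of no earlier proved bounds on how the convergence time in this model grows with $\delta$.

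Several ideas are borrowed. Letting only one player explore is the device of Xu and Zhao. The monotonicity in Lemma 1(ii) is a form of their Observation 1, and related arguments appear in Dolgopolov (2024) and Liu, Xu and Zhao (2026: Lemma 2). Our passage from hitting times to stationary probabilities is in the spirit of Ellison (2000). The joint return to a high action is the *bilateral rebound* of Xu and Zhao, related to the *spontaneous coupling* of Banchio and Mantegazza (2022).

## 2 Model

Two players choose actions from $A=\{1,\dots,K\}$, where $K\ge2$. Action $k$ earns $u(k,k')$ against $k'$. We write $v_k=u(k,k)$ and normalize payoffs to lie in $[0,1]$, with losing payoff $0$.

**Assumption 1** (Bertrand-style games; Xu and Zhao 2024).

1. $0<v_1<\dots<v_K$.
2. $u(k,k')=0$ if $k>k'$.
3. For each $k>1$, some $l<k$ has $u(l,k)>v_k$.
4. $u(k,k')$ is nondecreasing in $k'$.

This assumption is maintained throughout. Put $w_1=v_1$ and $w_k=u(k-1,k)$ for $k\ge2$.

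**Definition 1.** The game is ***regular*** if both of the following hold.

- (R1) $u(l,k)\le w_k$ for all $l<k$, and $w_2<\dots<w_K$.
- (R2) No winning payoff $u(l,k)$, $l<k$, equals a symmetric payoff $v_a$.

In a regular game, $w_k$ is the best-response payoff against $k$. Moreover $w_1<w_2$, and $w_k>v_k$ for $k\ge2$.

**Example 1.** Every Prisoner's Dilemma is regular. Bertrand competition with equally split ties and increasing market profits $\pi_1<\dots<\pi_K$ is regular unless one $\pi_l$ is exactly twice another. The same holds for first- and second-price auctions, with $\pi_l$ the common value minus bid $l$.

**Updating rule.** Fix $\alpha\in(0,1]$ and $\delta\in[0,1)$, and set
$$\beta=1-\delta,\qquad h=\alpha\beta .$$
We work with the normalized ***values*** $x_i^a=\beta Q_i^a$ and write $M_i=\max_a x_i^a$. When player $i$ plays $a$ and earns $u$, she updates
$$x_i^a\leftarrow x_i^a+\alpha\,(\beta u+\delta M_i-x_i^a) \tag{1}$$
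and leaves her other values unchanged.

As in Xu and Zhao, precision is finite. Values lie on a grid $\mathcal D\subset[0,1]$ with $D$ points and gaps at most $h^2$. The grid contains $0$, $1$, $\delta v_1$ and all payoffs. The result of (1) is rounded up if it is an increase and down if it is a decrease. This implements their convention that repeated greedy play reaches its fixed point exactly.

A state is a vector $x\in\mathcal D^{2K}$ with $x_1^1,x_2^1\ge v_1$, a condition that (1) preserves. Optimistic initial values are covered by scaling payoffs down.

Let $\gamma$ be the smallest distance between two distinct payoffs. The letters $c$ and $C$ denote positive constants that depend only on the normalized game and may change between occurrences.

## 3 Learning Dynamics and Convergence Rates

### 3.1 Unperturbed Dynamics

Under ***greedy play***, each player independently chooses uniformly among her highest-valued actions. A state is ***absorbing at $a$*** if $x_i^a=v_a>x_i^l$ for both players and all $l\ne a$.

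**Proposition 1.** *Greedy play reaches an absorbing state from every state in expected time at most some finite $W\ge1$. In a regular game one can take $W=CD^2$.*

The first statement is essentially Proposition 1 of Xu and Zhao. The second makes the admissible exploration rates below explicit.

### 3.2 Perturbed Dynamics

Each player now independently ***explores*** with probability $\varepsilon>0$, drawing uniformly from $A$, and otherwise plays greedily. The ***Nash state*** $x^{NE}$ has $x_i^1=v_1$ and $x_i^l=\delta v_1$ for $l>1$.

Let $\tau$ be the first time at which $x_i^l<v_1$ for both players and all $l>1$. This is the convergence criterion in the simulations of Xu and Zhao. Define
$$T_\varepsilon=\varepsilon\max_x\mathbb E_x\tau,\qquad T=\lim_{\varepsilon\to0}T_\varepsilon .$$
The limit exists because expected hitting times are rational functions of $\varepsilon$.

**Theorem 1.** *For every $\varepsilon\le1/(4W)$, the stationary distribution $\mu_\varepsilon$ is unique, and*
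$$T_\varepsilon\le e^{C\Lambda},\qquad 1-\mu_\varepsilon(x^{NE})\le\varepsilon D^2e^{C\Lambda},$$
*where $\Lambda$ can be chosen as follows.*

*(i) In every Bertrand-style game, for all $\alpha$ and $\delta$,*
$$\Lambda=\frac1{\alpha h}\log\frac2\beta .$$

*(ii) In every regular game there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $\delta$,*
$$\Lambda=\frac1\alpha\,\log\frac1h\,\log\frac2\beta .$$

Letting $\varepsilon\to0$ in part (i) recovers the theorem of Xu and Zhao for the rule (1). Part (ii) lets patience grow while exploration vanishes.

**Corollary 1.** *Fix a regular game and $\alpha\le\alpha_0$. Let $\delta\to1$, with $D$ at most polynomial in $1/\beta$. There is a constant $B$ such that $\mu_\varepsilon(x^{NE})\to1$ whenever $\varepsilon\le\exp(-B\log^2\beta^{-1})$.*

**Proof Sketch.** A ***plan*** is an adaptive rule that prescribes, at each absorbing state, which player explores and which action she tries. At other states it may prescribe how ties are broken in that period. All remaining play is greedy. The ***cost*** of a plan is the largest number of prescriptions it can make.

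The process follows a plan of cost $N$ by chance with probability at least $e^{-C(N+1)}$. It therefore suffices to find a plan of cost $C\Lambda$ that ends at action $1$. Appendix A proves this reduction and part (i). The next section describes the plan for part (ii).

## 4 The Floor of a Q-Vector

### 4.1 Construction

The ***floor*** $\theta_i$ is player $i$'s second-highest value, counting multiplicities. Her ***capped values*** are $y_i^a=\min\{x_i^a,\theta_i\}$. Thus $y_i^a=\theta_i$ for a greedy action and $y_i^a=x_i^a$ for any other.

**Lemma 1.** *Suppose player $i$ plays greedily.*

*(i) The played value moves toward the payoff $u$ without passing it. It moves by at least $h|u-x_i^a|$ and at most $h|u-x_i^a|+h^2\le2h$.*

*(ii) Neither her floor nor any capped value increases.*

*(iii) If she earns at most $U$ for $n$ periods, then $(M_i-U)_+$ is multiplied by at most $(1-h)^{\lfloor n/K\rfloor}$.*

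*(iv) Suppose she plays $a$ with $\theta_i\le f\le x_i^a$. Suppose $a$ earns at least $f+\Delta>f$ against the rival's actions in this and the next $n-1$ periods. Then she plays $a$ in all $n$ periods. Whatever the rival does afterwards, she also plays $a$, at a value above $f$, in the following*
$$\Big\lceil \frac{\Delta\min\{nh,1\}}{4h}\Big\rceil$$
*periods.*

The plan lowers both floors past the best-response payoffs, one at a time.

**Proposition 2.** *Let the game be regular, $2\le k\le K$ and $0<\sigma\le\gamma/2$. There are $\sigma'\in(0,\gamma/2]$, $\alpha_0>0$ and $C$, depending only on the game and $\sigma$, with the following property for $\alpha\le\alpha_0$. From any absorbing state with both floors at most $w_k-\sigma$, a plan of cost at most $C\alpha^{-1}\log(1/h)\log(2/\beta)$ reaches*

- *an absorbing state with both floors at most $w_{k-1}-\sigma'$, if $k\ge3$;*
- *an absorbing state at action $1$, if $k=2$.*

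Every absorbing state has floors below $v_K\le w_K-\gamma$. Applying Proposition 2 for $k=K,\dots,2$ therefore gives the plan required for Theorem 1(ii).

### 4.2 Interpretation

Suppose the rival's floor lies a distance $g$ below the collusive payoff. She then tolerates being undercut for about $g/h$ periods. By Lemma 1(iv), the undercutter stays at her action for a comparable further time. If the rival has no profitable reply, Lemma 1(iii) widens her gap by a constant factor. A gap of order $h$ thus reaches order one after $O(\log(1/h))$ price wars.

The difficulty is that the rival's floor stops falling at her best-response payoff. Beyond that level her reply is slightly profitable, and she becomes the one who builds a lead. The plan brings both players to this level and then alternates their roles, so that each player's margin enlarges the other's.

## 5 Lower Bounds on Convergence Time

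Let $v=0.9$ and $w=v-\lambda$. Consider the following game, where the row is the player's own action.

| | $1$ | $2$ | $3$ |
|---|---|---|---|
| $1$ | $\nu v$ | $w$ | $w$ |
| $2$ | $0$ | $2\nu v$ | $1$ |
| $3$ | $0$ | $0$ | $v$ |

For small $\nu>0$ and $\lambda\ge0$ it satisfies Assumption 1 and (R1). It is regular exactly when $\lambda>0$.

**Theorem 2.** *There are $\nu,\lambda_0,c>0$ such that the following holds for every $\alpha\in(0,\frac12]$, all $\delta$ sufficiently close to $1$ given $\alpha$, and every grid as in Section 2.*

*(i) If $\lambda=\lambda_0$, then $\log T\ge c\,\alpha^{-1}\log^2(1/\beta)$.*

*(ii) If $\lambda=0$, then $\log T\ge c\sqrt{\alpha/\beta}$.*

For $\lambda=\lambda_0$, small $\alpha$ and $\delta$ close to $1$, the two theorems give
$$\frac c\alpha\log^2\frac1{1-\delta}\ \le\ \log T\ \le\ \frac C\alpha\log^2\frac1{1-\delta}.$$
Part (ii) shows that (R2) cannot be dropped from Theorem 1(ii). The proof is in Appendix C.

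## 6 Application

The effective learning rate of Xu and Zhao is our $h$, and their fitted random walk has length proportional to $h^{-1.56}$. Theorem 1(i) gives $\log T=O(h^{-1}\log h^{-1})$ for every fixed $\alpha$ and every game in the class. A convergence time exponential in that length therefore cannot persist as $\delta\to1$. This does not conflict with the fit over the simulated range. Their baseline price grid contains both $0.5$ and $1$, so it is not regular and only part (i) applies to it.

Two questions remain open. The threshold $\alpha_0$ depends on the game and is very small for fine price grids, and we do not know whether Theorem 1(ii) holds for larger learning rates. For irregular games, the worst-case exponent of $1/\beta$ in $\log T$ lies between $\frac12$ and $1$, and we do not determine it.

## Appendix A. Proofs for General Games

### A.1 Proof of Lemma 1

(i) For a greedy action, (1) reads $x\leftarrow x+h(u-x)$. Both $x$ and $u$ are grid points, and rounding lengthens the step by at most $h^2$.

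(ii) The unplayed values are unchanged and at most $\theta_i$, so the floor cannot rise. The played action had capped value $\theta_i$.

(iii) Each play multiplies the excess of the played value over $U$ by at most $1-h$. Until the maximal excess has fallen by that factor, a different action is played in each period. This takes at most $K$ periods.

(iv) Each of the $n$ plays multiplies $(f+\Delta-x_i^a)_+$ by at most $1-h$. So $a$ stays uniquely greedy and ends at least $\Delta(1-(1-h)^n)\ge\frac12\Delta\min\{nh,1\}$ above $f$. Each later play lowers it by at most $2h$. ∎

We often use one consequence of (ii). From one absorbing state to the next, the value of an action cannot rise unless its owner explored it or it is the new absorbing action.

### A.2 Proof of Proposition 1

Call a period a *drop* if some capped value strictly falls. Greedy play contains at most $2KD$ drops. A drop occurs whenever a played value ends below the previous floor.

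Repeating an asymmetric greedy profile produces a drop, because the loser's value moves toward $0$ while her floor is at least $v_1$. Repeating a symmetric greedy profile produces a drop, an absorbing state, or a tie that makes an asymmetric profile available. So an absorbing state is accessible from every state, and $W<\infty$.

Now let the game be regular. Choose a greedy profile and repeat it. After the first period, a player's choice is forced unless her played value equals her floor. If her payoff is then below that value, one prescribed tie-break gives a drop. If it equals that value, call her *stalled*. A loser is never stalled.

Suppose a stalled player has a greedy action with a different payoff against the rival's action. Switch her to it and repeat the new profile. This gives a drop or lifts her value above her floor. No switch follows a switch to an asymmetric profile, so there are at most two switches.

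Suppose she has no such action. By (R2), all her greedy actions then undercut the rival. Her choice among them changes nothing, and the rival keeps losing.

Thus at most four prescribed periods lead to a drop or an absorbing state within $CD$ periods. This has probability at least $K^{-8}$ from every state. Hence $W\le CD^2$. ∎

### A.3 From Plans to Rates

**Lemma 2.** *Suppose that from every absorbing state a plan of cost at most $N$ reaches an absorbing state at $1$. Then $T_\varepsilon\le4(N+1)(4K^2)^N$ for $\varepsilon\le1/(4W)$.*

*Proof.* In one trial, wait for an absorbing state and then follow the plan. Stop at success, at an unprescribed exploration, or when a prescription is violated.

There are at most $N+1$ stretches of unprescribed greedy play, each ending no later than the next absorbing state. Conditionally on the past, each is free of exploration with probability at least $1-2\varepsilon W\ge\frac12$.

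A prescribed tie-break occurs with probability at least $(1-\varepsilon)^2K^{-2}$. At an absorbing state, the next exploration is the prescribed one with probability $\frac{1-\varepsilon}{K(2-\varepsilon)}$. Both are at least $1/(2K^2)$.

A trial therefore succeeds with probability at least $\frac12(4K^2)^{-N}$. Its expected length is at most $(N+1)(W+1/\varepsilon)\le2(N+1)/\varepsilon$. Repeating trials gives the bound. ∎

**Lemma 3.** *If $T_\varepsilon<\infty$, then $\mu_\varepsilon$ is unique and $1-\mu_\varepsilon(x^{NE})\le C\varepsilon D(D+T_\varepsilon)$.*

*Proof.* After time $\tau$, greedy play reaches an absorbing state at $1$ within $D$ periods. There, a unilateral exploration of $l>1$ by player $i$ moves $x_i^l$ at least one grid point toward $\delta v_1$, unless it is already there, and never past it. Greedy play then returns to an absorbing state at $1$ within $D$ periods. After $D$ such explorations of every pair $(i,l)$, the state is $x^{NE}$. So $x^{NE}$ is accessible from everywhere, and $\mu_\varepsilon$ is unique.

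The claimed bound is trivial unless $\varepsilon D^2$ is small. In that case, consider the next $CD$ explorations after $\tau$. With probability at least $\frac12$, they are unilateral, each is preceded and followed by $D$ greedy periods, and they include every pair $D$ times. The expected time to reach $x^{NE}$ from any state is thus at most $H=C(T_\varepsilon+D)/\varepsilon$.

From $x^{NE}$, an exploration occurs with probability at most $2\varepsilon$. The process is back $D$ periods later unless a second exploration occurs in the same period or the next $D$. The expected return time is therefore at most $1+2\varepsilon D+C\varepsilon^2DH$. Its reciprocal is $\mu_\varepsilon(x^{NE})$, which proves the lemma. ∎

### A.4 Proof of Theorem 1(i)

Let $z_a^0=v_a$, and let $z_a^{n+1}$ be $(1-h)z_a^n$ rounded down. These are the values of action $a$ under successive greedy losses. At an absorbing state at $a$, call player $j$ ***exposed*** if $\theta_j>z_a^1$. Put
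$$n_0=\alpha^{-1}\log(2/\beta).$$

**Lemma 4.** *Consider explorations by player $i$ of an action $l$ below the current absorbing action $a$, and let $j$ be her rival.*

*(i) If $j$ is not exposed and $x_i^l$ stays below $v_a$, at most one tie-break returns play to the same absorbing state, with only $x_i^l$ changed.*

*(ii) As long as $j$ does not explore, she is exposed at no more than $K$ such explorations.*

*(iii) If $j$ is not exposed and $u(l,a)>v_a$, a plan of cost $Cn_0$ makes $x_i^l\ge v_a=\theta_i$ and then has $i$ play $l$ against $a$. We say that $i$ **takes up** $l$.*

*Proof.* The exploration sets $x_j^a=z_a^1$, which gives (i). From then on $y_j^a\le z_a^1$, so $j$ is not exposed at any later absorbing state at $a$. This gives (ii).

In (iii), the target in (1) is at least $v_a+\beta\gamma$. The shortfall from the target is multiplied by at most $1-\alpha$ at each exploration. So $1+\alpha^{-1}\log(1/(\beta\gamma))$ explorations suffice, each followed by at most one tie-break. ∎

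Let only player 2 explore. A *round* starts at an absorbing state at $a>1$ and uses an action $l<a$ with $u(l,a)>v_a$. If player 1 is exposed, player 2 explores $l$ once. Otherwise player 2 takes up $l$, and she keeps it while player 1 plays $a$. If $x_1^a$ lands exactly on player 1's floor, prescribe $a$ once more.

In either case $x_1^a$ reaches a term $z_a^n$ strictly below the floor $\theta_1$ at the start of the round. The round ends at the next absorbing state.

By Lemma 1(ii), $\theta_1=y_1^a\le z_a^n$ at every later absorbing state at $a$. By induction, the $m$-th round at $a$ starts with
$$v_1\le\theta_1\le z_a^{m-1}\le(1-h)^{m-1}.$$
There are therefore at most $C/h$ rounds in all, each of cost $Cn_0$. Lemmas 2 and 3 complete the proof. ∎

## Appendix B. Proof of Proposition 2

Put $U=w_{k-1}$ and $\Theta=w_k-\sigma$, so that $\Theta\ge U+\gamma/2$. Constants in this appendix may depend on $\sigma$. We take $\alpha$, and hence $h$, small in terms of these constants. In particular $8\alpha\le\sigma$.

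If an absorbing state at $a$ with $v_a\le U$ is ever reached, the plan stops. For $k=2$ this means $a=1$. For $k\ge3$, (R2) puts both floors below $U-\gamma$. We may thus assume that every absorbing action satisfies $v_a\ge U+\gamma$, and hence $a\ge k$.

Call action $l$ ***high*** if $v_l>w_k$ and ***low*** otherwise. High actions have $v_l\ge w_k+\gamma$. By (R2), low actions have $v_l\le w_k-\gamma\le\Theta$. All actions up to $k$ are low.

We maintain the following condition at absorbing states between the steps of the plan. It holds initially.
$$\theta_i\le\Theta+2\alpha,\qquad x_i^l\le\Theta\ \text{ for every low }l\ne k-1,\qquad i=1,2. \tag{I}$$

### B.1 One Attack

**Lemma 5.** *Let $\kappa=\sigma\gamma/16$. Start at an absorbing state at $a$ that satisfies (I) and at which $j$ is not exposed. Write $\theta=\theta_j$ and $g=v_a-\theta$. A plan of cost $Cn_0$ reaches a period $t_0$ with the following properties.*

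*(i) $M_j\ge\theta$ before $t_0$, and $M_j\le\theta$ at $t_0$.*

*(ii) Player $i$ plays $k-1$, at a value above $U+\gamma/2$, in the $\lceil\kappa g/h\rceil$ periods starting at $t_0$. We call these periods the **hold**.*

*(iii) At the end of the hold, $x_j^a$ is a term of $(z_a^n)_n$.*

*(iv) No action below $k-1$ is played before $t_0$. Player $j$ explores only actions below $a$, and she does not explore if $a$ is low.*

*(v) The next absorbing state satisfies (I).*

*Proof.* *Case 1: $a$ is low.* Since $u(k-1,a)\ge w_k\ge v_a+\gamma$, player $i$ can take up $k-1$. Let $t_0$ be the first period after her first greedy play of $k-1$ that begins with $M_j\le\theta$. Until then $j$ plays $a$.

The number $n\ge1$ of $i$'s greedy wins satisfies $2h(n+1)\ge g$, so $nh\ge g/4$. Lemma 1(iv), with $f=v_a$ and $\Delta=\gamma$, gives (ii). Both floors stay at most $v_a\le\Theta$, which gives (v). The other claims follow from the construction.

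*Case 2: $a$ is high.* Let $a^*$ be the lowest high action and put $b=a^*-1\ge k$. A player whose floor is at most $\Theta+4\alpha$ is not exposed at any high action.

First, $i$ explores $k-1$ until its value lies in $(\Theta,\Theta+2\alpha]$. The target in (1) is at least $w_k$, and one exploration moves a value by at most $2\alpha$. So this is possible at cost $C/\alpha$.

Second, if $a>a^*$, we move play to $a^*$. Each player explores $a^*$ until its value lies in $(\Theta+2\alpha,\Theta+4\alpha]$, again at cost $C/\alpha$. It is then her strictly second-best action. Player $j$ takes up $a-1$ and keeps it until $i$ leaves $a$ for $a^*$.

Action $a^*$ earns at least $v_{a^*}$ against every high action. Hence $i$ keeps $a^*$, while $j$ uses only $a^*$, $a-1$ and $a$. The next absorbing state is at $a^*$. It has $\theta_i\le\Theta+4\alpha$, and this second step has changed no value of a low action.

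Third, at $a^*$, player $j$ takes up $b$. She keeps it while $i$ plays high actions, all of which lose. By (I) and the first step, the first low action that $i$ plays is $k-1$, at some value $f\in(\Theta,\Theta+2\alpha]$. Let $t_0$ be the first later period with $M_j\le\theta$.

Until $t_0$, player $j$ uses only $b,a^*,a-1,a$, because her other values are at most $\theta$. These actions are all at least $k$. So $j$ loses and $i$ earns at least $w_k\ge f+\sigma/2$. This lasts at least $\gamma/(2h)$ periods, since $M_j$ must fall from at least $v_{a^*}\ge\theta+\gamma$. Lemma 1(iv) gives (ii).

Claims (i) and (iv) follow from the construction. From $j$'s first take-up to the end of the hold, each of her plays of $a$ is a greedy loss, which gives (iii).

During the hold $j$ earns at most $U$, and $g\ge\gamma$. By Lemma 1(iii), at its end
$$M_j\le U+(1-h)^{\lfloor\kappa\gamma/(Kh)\rfloor}(\Theta+2\alpha-U)\le\Theta$$
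for small $\alpha$. Player $i$'s floor ends at most $f$, and $k-1$ is the only low action she explored. This gives (v). ∎

An ***attack on $j$*** consists of this plan followed by greedy play until absorption. If $j$ is exposed beforehand, the absorbing action is low, and we first let $i$ explore $k-1$ until $j$ is not exposed. By Lemma 4(ii) this takes at most $K$ explorations. It keeps both floors at most $\Theta$ and does not raise $\theta_j$.

By Lemmas 1(ii) and 5(i), the floor $\theta_j'$ after an attack is at most every value taken by $M_j$ during it. In particular $\theta_j'\le\theta$. If $\theta>U$, Lemma 1(iii) gives
$$\theta_j'-U\le(1-h)^{\lfloor\kappa g/(Kh)\rfloor}(\theta-U). \tag{2}$$

### B.2 Reaching the Best-Response Payoff

**Lemma 6.** *At most $C\log(1/h)$ attacks on $j$ give $\theta_j\le U$.*

*Proof.* *Step 1: reaching $\theta_j<U+hv_1$.* Split the attacks into at most $K$ blocks in which the smallest symmetric payoff $\bar v$ above $\theta_j$ is constant. Within a block, write $g_0=\bar v-\theta_j$ and $e=\theta_j-U>0$. Then $g\ge g_0$ and $g_0+e\ge\gamma$.

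We claim that $K$ consecutive attacks in a block lower $\theta_j$ by at least $ce(g_0+h)$, with $e$ and $g_0$ evaluated at their start.

If $\kappa g_0\ge Kh$, this follows from (2) for the first attack. Otherwise $g_0\le Ch$, and a decrease of $he$ suffices. Any attack from a high action achieves this by (2), because then $g\ge\gamma$.

If all $K$ attacks start from low actions, $j$ never explores. Each attack that starts with $\theta_j>U+(1-h)e$ brings one more capped value down to at most $U+(1-h)e$, namely that of the action played at $t_0$. After $K$ attacks all capped values, and hence the floor, satisfy this bound. The claim follows.

While $e\ge\gamma/2$, the quantity $g_0+h$ grows by a constant factor every $K$ attacks. Afterwards $g_0\ge\gamma/2$, and $e$ shrinks by a constant factor. Step 1 thus takes $C\log(1/h)$ attacks.

*Step 2: at most $3^K$ attacks start with $U<\theta_j<U+hv_1$.* In these attacks $j$ is not exposed and the hold lasts at least $K$ periods. So the hold ends with $M_j$ strictly below the starting floor. For each $a$, at most one term of $(z_a^n)_n$ lies in $(U,U+hv_1)$. Call it $\zeta_a$ if it exists.

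Suppose three of these attacks start at $a$, with no attack from a higher action between the first and the third. Then $j$ does not explore $a$ in that time. She must therefore play $a$ greedily, at the value left by the first hold, before the second attack starts.

That value equals $M_j$ when it is played, so it exceeds $U$. By Lemma 5(iii) it is $\zeta_a$. The second attack thus starts with $\theta_j\le\zeta_a$. Its hold leaves $x_j^a$ at a strictly smaller term, which is at most $U$. Player $j$ must play $a$ at this value before the third attack, and this forces $\theta_j\le U$, a contradiction.

A sequence in $\{1,\dots,K\}$ without such a triple contains $K$ at most twice. By induction on $K$, it has length less than $3^K$. ∎

### B.3 Crossing the Best-Response Payoff

Suppose first that $k=2$. Apply Lemma 6 and attack $j$ once more. At $t_0$ all her values are at most $v_1$, and the hold lasts at least $K$ periods. Prescribe that she play, in turn, each action $l>1$ whose value is $v_1$. All these values fall below $v_1$. She then plays $1$ forever, so the next absorbing state is at $1$.

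Now let $k\ge3$. Call actions $1,\dots,k-2$ ***deep***, and let $L_i$ be player $i$'s largest capped value among them. Deep actions are never absorbing, so $L_i$ can rise only if $i$ explores one. Apply Lemma 6 first to $i$ and then to $j$. This gives $L_i\le U$ and $\theta_j\le U$. Put $\rho=\kappa\gamma^2/(16K)$.

**Lemma 7.** *Let $0\le m\le\rho$. From an absorbing state satisfying (I), $L_i\le U$ and $\theta_j\le U-m$, a plan of cost $Cn_0$ reaches one satisfying (I) and*
$$\theta_j\le U-m,\qquad \theta_i\le U-\min\{2m+h,\rho\}.$$

*Proof.* We repeat the following procedure a bounded number of times.

First, $j$ explores $k-2$ until an absorbing state has $x_j^{k-2}\ge U-2\rho$. The target in (1) is at least $U$, so by Lemma 4(i)–(ii) this costs $C/\alpha$. Taking $2\alpha\le\rho$, it preserves all the hypotheses.

Then $i$ attacks $j$. The hold lasts at least $\kappa\gamma/h$ periods. Call $l$ *marginal* if $u(l,k-1)=U$. Marginal actions are deep, and $k-2$ is one of them. During the hold, break $j$'s ties at value $U$ in favor of non-marginal actions. This costs at most $K$.

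From $t_0$ until $j$ plays a marginal action, $U-2\rho\le M_j\le U-m$. Each non-marginal play earns at most $U-\gamma$ and so lowers its value by at least $h\gamma/2$. There are at most
$$K\Big(1+\frac{4\rho}{\gamma h}\Big)=K+\frac{\kappa\gamma}{4h}$$
such plays. Hence $j$ first plays a marginal action at some time $t_1$ within the hold, at a value $\xi\le U-m$.

As long as $i$ plays actions at least $k-1$, marginal actions earn at least $U$. If $\xi<U$, player $j$ keeps the same action. If $\xi=U$, all her non-marginal values are below $U$, so she keeps to marginal actions. In either case $i$ loses in every period until she first plays a deep action, at a time $t_2$.

At $t_2$ we have $M_i=L$, where $L\le U$ is the value of $L_i$ before the attack. Since $M_i>U+\gamma/2$ at $t_1$, we have $t_2-t_1\ge\gamma/(4h)$. By Lemma 1(iv), $j$ plays deep actions in the $\max\{1,\lceil m\gamma/(16h)\rceil\}$ periods starting at $t_2$. In these periods $i$ earns at most $w_{k-2}\le U-\gamma$.

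At the next absorbing state, $\theta_i\le L$. If $L\ge U-\gamma/2$, two further bounds hold. The deep action that $i$ played at $t_2$ has capped value at most $L-h\gamma/2$. Also, by Lemma 1(iii),
$$L_i\le U-\gamma+(1-h)^{\lfloor m\gamma/(16Kh)\rfloor}(L-U+\gamma).$$

Use the second bound if $m\gamma\ge16Kh$ and the first otherwise. In both cases, $K$ repetitions lower $L_i$ by at least $c(m+h)$ or bring it below $U-\gamma/2$. A bounded number of repetitions therefore gives $L_i\le U-\min\{2m+h,\rho\}$. One more gives the same bound for $\theta_i$. ∎

Start from $m=0$ and apply Lemma 7 repeatedly, exchanging the players each time. After $C\log(1/h)$ applications $m=\rho$. After one more, both floors are at most $U-\rho$.

This proves Proposition 2 with $\sigma'=\rho$. Theorem 1(ii) follows from Lemmas 2 and 3. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Length of a Price War

Call a period in which $(1,1)$ is played a ***clash***. Write $p_i=(x_i^1-x_i^3)/(hv)$. At the start of a greedy clash, $p_i\ge0$.

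**Lemma 8.** *There are $\nu,\lambda_0,C_0>0$ with the following property for $0\le\lambda\le\lambda_0$ and $h\le\lambda_0/20$. Follow greedy play from a clash for as long as $(3,3)$ is not played and both values of action $1$ lie in $[v-2\lambda_0,v]$.*

*(i) From one clash to the next, $p_i$ falls by at least $\frac12$ if $i$ does not play $3$ in between. If she does, it ends at most $2$.*

*(ii) A clash with $p_1,p_2\le3$ is followed by at most $C_0$ further clashes.*

*Proof.* We take $1/\nu$ to be a large integer and choose $\lambda_0$ so that $e:=6\lambda_0\le\nu^2/9$. Measure values in units of $hv$. For ten periods from a clash, all played values lie within $3\lambda_0$ of $v$. Up to an error of $e$, a play then changes the played value as follows.

| | against $1$ | against $2$ | against $3$ |
|---|---|---|---|
| action $1$ | $-1+\nu$ | $0$ | $0$ |
| action $2$ | $-1$ | $-1+2\nu$ | $+1/9$ |
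| action $3$ | $-1$ | $-1$ | (excluded) |

*Step 1: successive clashes are at most nine periods apart.* Just after a clash, no value exceeds that of action $1$ by more than one unit. In nine further periods without a clash, each player could play $3$ at most twice. Each would then win with $2$ at most twice, and so lose or tie with $2$ at most twice. Every such period contains a play of $3$ or a non-winning play of $2$. This allows only eight periods.

*Step 2: rotation.* If $i$ plays $3$ exactly $n$ times between two clashes, then
$$|p_i'-(p_i-1+\nu+n)|\le9e .$$
If $n\ge1$, then also $p_i'\le1+9e$, because $p_i\le0$ when she last played $3$. This proves (i).

Starting from $p_1,p_2\le3$, after four clashes both numbers stay in $[0,1+9e]$. Over the next $1/\nu$ clashes, each is within $\nu$, modulo $1$, of an arithmetic progression with step $\nu$. Each therefore lies outside $[\frac15,\frac45]$ at most $\frac2{5\nu}+3$ times. So at one of these clashes both lie in $[\frac15,\frac45]$.

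*Step 3: for small $\nu$, such a clash is followed by fewer than twenty more.* Put $q_i=(x_i^1-x_i^2)/(hv)$. Suppose the claim fails along a sequence $\nu\to0$. By Step 1, we may assume that the finite action sequence is constant and that $(p_i,q_i)$ converges in $[\frac15,\frac45]\times[0,\infty]$. That action sequence is then greedy, under some tie-breaking, for the exact table with $\nu=e=0$. We show that this is impossible.

In the exact system, normalize a player's values at a clash to $(0,-q,-p)$. Action $1$ then stays at $-1$ until the next clash. Since $-p>-1>-p-1$, she plays $3$ exactly once in between, and she does so before playing $1$. So $p$ is the same at every clash.

The profile after a clash is not $(3,3)$. It is not $(2,2)$ either, since $(3,3)$ would follow. Hence one player, the *leader*, plays $2$ and has $q\le p$. The other, the *follower*, plays $3$ and has $q\ge p$. The leader wins with $2$ exactly once before the next clash, and she plays $2$ again immediately after her win. The value $q'$ at the next clash is therefore as follows.

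- A leader has $q'=q-\frac19$ if $q>\frac19$, $q'=q+\frac89$ if $q<\frac19$, and $q'\in\{0,1\}$ if $q=\frac19$.
- A follower with $q<1$ plays $2$ against the leader's second $2$, so $q'=q$.
- A follower with $q=1$ wins with $2$ at most once, so $q'\in\{0,\frac89,1\}$.

A player with $q\in(\frac45,1)$ never leads again. A player who leads has $q\le\frac45$, and at most eight leads take her into $[\frac89,1]\cup\{0\}$. From there she leads at most once more. So each player leads at most nine times, and at most eighteen further clashes occur. This contradiction proves Step 3 and hence (ii). ∎

### C.2 The Effect of One Exploration

Fix $\nu$ and $\lambda_0$ as in Lemma 8, and let $\lambda\in\{0,\lambda_0\}$. Fix $\alpha\le\frac12$ and take $\beta$ small. Define
$$m_i=(w-x_i^1)_+,\qquad m=\max\{m_1,m_2\}.$$

Call an absorbing state ***safe*** if it is at action $3$ and $m\le\sqrt h$. A ***transition*** is one unilateral exploration followed by greedy play until absorption. It is ***severe*** if it contains a clash and ends with both floors at most $w$. Tildes denote quantities just after the exploration, and primes denote them at the end of the transition.

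At a safe state, the target for exploring action $1$ is $v-\beta\lambda$. Hence $\tilde m_i\le m_i$ and $\tilde x_i^1\le v$, the latter strictly if $\lambda>0$. If $i$ explores action $1$, then $\tilde m_i\le(1-\alpha)m_i$. If moreover $\lambda>0$, then $\tilde m_i=0$, because $\alpha\delta\lambda\ge\sqrt h$.

**Lemma 9.** *A transition from a safe state ends at action $3$, and $\tau$ does not occur during it.*

*(i) If $\lambda=\lambda_0$, then $m'\le C(m+h)$. If in addition the transition is not severe, then $m_i'\le\tilde m_i+Ch$ for both players.*

*(ii) If $\lambda=0$, then $m_i'\le\tilde m_i+Ch$ for both players.*

*Proof.* Under greedy play, $m_i$ rises only at a clash, and then by at most $2h$. So we need only count clashes. The counts below keep $m\le C\sqrt h$ throughout, so the range condition in Lemma 8 never fails.

The value $x_i^3$ starts at least $v-2h$ and falls only when it is greedy. It is therefore always at least the running minimum of $x_i^1$, less $2h$. Together with $m\le C\sqrt h$, this gives the first sentence of the lemma.

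Before the first clash, $x_i^1$ moves monotonically toward $w$. Let $R_i\le\tilde m_i$ be its rise in that time, with $R_i=0$ if it falls. At the first clash,
$$p_i\le3+\frac{R_i}{hv},\qquad x_i^3\ge w-\tilde m_i-2h. \tag{3}$$

(i) At the first clash both floors are below $v$. By Lemma 1(iv), the next $(3,3)$ is repeated until absorption. By (3) and Lemma 8 there are at most $C(1+m/h)$ clashes, so $m'\le C(m+h)$.

Suppose there is a clash but the transition is not severe. Then some player $j$ has $M_j>w$ throughout. For her, $R_j=0$, $p_j\le3$ at every clash, and $m_j'\le2h$.

For the other player $i$, the clashes with $p_i>3$ form an initial segment during which she does not play $3$. At each of them $x_i^1>x_i^3\ge w-\tilde m_i-2h$. At most $C_0+1$ clashes follow this segment. Hence $m_i'\le\tilde m_i+Ch$.

(ii) We first show that $R_i\le Ch$. While $x_j^2>v$, player $j$ plays only $2$, and this value rises only when her rival plays $3$. Each such period lowers the rival's value of $3$ by at least $h/2$. Before the first clash, one such stretch therefore has at most $C/\sqrt h$ rises. Each stretch starts at a value at most $v+2h$. So $M_j\le v+C\sqrt h$ until the first clash.

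If $\tilde x_i^1=v$, then $R_i=0$. Otherwise, once $i$ plays $1$ she keeps it until the clash. Meanwhile $j$ loses in every period, and $x_j^1\ge v-\sqrt h$. This lasts at most $C/\sqrt h$ periods, so
$$R_i\le Ch^{-1/2}\,(h\sqrt h+h^2)\le Ch .$$

By (3) and Lemma 8, at most $C$ clashes occur up to the first $(3,3)$ that follows a clash. If another clash occurs later, repeat the argument starting from that $(3,3)$, where all values are at most $v$ and $m\le2\sqrt h$. Both capped values of action $1$ have been below $v$ since the first clash. At the later clash both floors are therefore below $v$, and the next $(3,3)$ is repeated until absorption. The total number of clashes is at most $C$. ∎

### C.3 Completion of the Proof

Start at an absorbing state at $3$ in which each $x_i^1$ is the largest grid point below $v$. Consider the chain of transitions in which the pairs (player, explored action) are independent and uniform over the six possibilities.

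If this chain stays safe for $n$ transitions with probability at least $\frac12$, then
$$T\ge n/4. \tag{4}$$
Indeed, since $W<\infty$, as $\varepsilon\to0$ the first $n$ explorations are unilateral and occur at absorbing states with probability tending to one. Their waiting times, multiplied by $\varepsilon$, converge to independent exponentials of mean $\frac12$, independent of the chain. Fatou's lemma gives (4).

Call the first $n$ explorations *$\ell$-fair* if, among any $\ell$ consecutive ones, each player explores action $1$. This fails with probability at most $2n(5/6)^\ell$.

*Part (ii).* On a fair sequence, Lemma 9(ii) shows that each block of $\ell$ transitions takes $m_i$ to at most $(1-\alpha)m_i+C\ell h$. So $m\le C\ell h/\alpha$ throughout, and the chain stays safe if $\ell=\lfloor c\alpha/\sqrt h\rfloor$. Take $n=\lfloor(6/5)^\ell/4\rfloor$. Then (4) gives
$$\log T\ge c\alpha/\sqrt h=c\sqrt{\alpha/\beta}.$$

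*Part (i).* After a severe transition, each gap $v-x_i^l$ with $l\in\{1,2\}$ is at least $\lambda_0$. An exploration takes a gap $g$ to at least $(1-\alpha)g-2h$. Put
$$n_1=\Big\lfloor\frac1{2\alpha}\log\frac{\lambda_0}{4\beta}\Big\rfloor .$$
During the next $n_1$ transitions, every gap is at least $(1-\alpha)^{n_1}\lambda_0-2\beta\ge2\beta>2h$. Action $3$ thus remains uniquely greedy for both players, and no clash occurs.

Call the severe transition *repaired* if both players explore action $1$ during these $n_1$ transitions. In that case $m$ returns to $0$ before the next severe transition. Given the past, a severe transition is unrepaired with probability at most $2(5/6)^{n_1}\le\beta^{c/\alpha}$. The windows of successive severe transitions are disjoint. So the probability that a run of $J$ consecutive unrepaired severe transitions starts among the first $n$ transitions is at most $n\beta^{cJ/\alpha}$.

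Take $\ell=\lceil h^{-1/4}\rceil$. On a fair sequence, Lemma 9(i) shows that $m$ rises by at most $C\ell h$ between severe transitions. At a severe transition it becomes at most $C(m+h)$. If there is no run of length $J$, then $m\le C^{J+2}\ell h$ throughout. This is at most $\sqrt h$ for $J=\lfloor c\log(1/h)\rfloor$ with $c$ small.

The chain therefore leaves the safe states within $n$ transitions with probability at most
$$n\big(2(5/6)^\ell+\beta^{cJ/\alpha}\big).$$
For small $\beta$, this is at most $\frac12$ when $n=\lfloor\exp(c'\alpha^{-1}\log^2\beta^{-1})\rfloor$, where $c'>0$ depends only on the game. Inequality (4) completes the proof. ∎
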